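# A fly-like circuit matches every data-independent hash for permutation-invariant similarity on finite alphabets

Claude

*Autonomous unpublished manuscript*

**The fruit fly hashes an odor by normalizing it, letting each of many cells sample a few coordinates, and keeping the most active cells. We prove that no data-independent hash improves on this architecture in the exponents that govern search time and space. The result holds for inputs with a fixed histogram over a finite alphabet and for every similarity that is unchanged by permuting coordinates, up to an arbitrarily small margin in the meaning of near and far. Cells are allowed saturating sums, whose saturation levels may differ for stored points and queries. In dimension much larger than the logarithm of the database size, this gives a dimension-free formula for the optimal time–space tradeoff. A second theorem covers logarithmic dimension, where cells may read all coordinates. For binary inputs of fixed density below one half, we find the optimal hashing exponent in closed form at all similarity thresholds. The original fly algorithm, with plain sums, attains it asymptotically, and we determine the number of inputs per cell at which it does so.**

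Dasgupta, Stevens and Navlakha (*1*) observed that the olfactory circuit of the fruit fly computes a locality-sensitive hash (LSH) (*2*). The circuit has three stages. Normalization gives every odor about the same histogram of firing rates across 50 projection neurons. Each of 2000 Kenyon cells then adds up about six of these rates, picked at random. Last, a winner-take-all stage leaves the top 5% of cells active, and these form the odor's tag.

The analysis in (*1*) shows that the linear stage preserves distances, and the experiments show that the whole circuit outperforms a standard hash. This leaves open whether some other design would do better still. A hash can be an arbitrary function of its input. It can use dense projections, lattices or error-correcting codes, and there is no evident reason why counting randomly sampled coordinates should compete with all of them.

Existing lower bounds settle the question in special cases. They are tight for Hamming distance when the near and far distances are both very small (*3*), and for very sparse sets (*4*). They are also tight in several settings where far pairs look statistically independent (*5–7*). In a worst-case search problem, however, far pairs can be correlated. A lower bound must then show that any cell capturing many pairs with one correlation also captures many pairs with another. We prove such a statement, with the sharp exponent, for arbitrary correlations.

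**Contributions.** All results concern data-independent hashing of inputs with a fixed histogram over a finite alphabet. Let $d$ be the dimension and $n$ the database size.

1. For $d\gg\log n$ and any permutation-invariant similarity, every hashing scheme is matched by a fly circuit with saturating sums and $O(\log n)$ samples per cell, up to an arbitrarily small margin. The optimal tradeoff is given by a formula involving only distributions of single letters (Theorem 1).

2. The architecture remains optimal for $d=\Theta(\log n)$, where collision probabilities are exponentially small in $d$. Here cells sample without replacement and may read every coordinate (Theorem 2).

3. For binary inputs of density $w<1/2$, we determine the optimal LSH exponent at all thresholds. The algorithm of (*1*), with $s$ inputs per cell and $k$ winners among $m$ cells, attains it as $s\to\infty$ when
$$s\sim\frac{\log(m/k)}{(1-2w)\log\frac{1-w}{w}}$$
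(Theorem 3). The exponent was first achieved by Ahle and Knudsen (*7*). What is new is the matching lower bound at all thresholds.

Full proofs are in the Supplement.

**The relationship between similarity problems, tagging schemes and fly circuits.** Let $\mathcal A,\mathcal B$ be finite alphabets, with rational distributions $\mu,\nu$ of full support. Stored points belong to the set $\mathcal X_d$ of strings in $\mathcal A^d$ with histogram $\mu$. Queries belong to the set $\mathcal Y_d$ of strings in $\mathcal B^d$ with histogram $\nu$. We consider only dimensions in which both sets are nonempty. Fixing the histograms models the fly's normalization stage.

The *joint type* of $(x,y)$ is the empirical distribution of the letter pairs $(x_i,y_i)$. It lies in $\Pi=\Pi(\mu,\nu)$, where $\Pi(P,Q)$ denotes the set of couplings of $P$ and $Q$. A similarity is unchanged by a common permutation of coordinates exactly when it is a function of the joint type. Examples include Hamming, Jaccard and cosine similarity, all $\ell_p$ distances, and containment.

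A *similarity problem* is a pair of disjoint nonempty compact sets $N,F\subset\Pi$, the joint types of near and far pairs. We write $N^\epsilon,F^\epsilon$ for their closed $\epsilon$-neighborhoods in $\Pi$ under the $\ell_1$ norm. Logarithms are natural.

**Definition 1.** *A tagging scheme is a random list of cells $(A_j,B_j)$, with $A_j\subset\mathcal X_d$ and $B_j\subset\mathcal Y_d$. The tags are $z(x)=\{j:x\in A_j\}$ and $z'(y)=\{j:y\in B_j\}$. The scheme has profile $(\alpha,\beta,\sigma)$ on $(N,F)$ if, for some $p>0$,*
$$\mathbb E|z(x)|\le e^{\alpha}p\quad\text{and}\quad \mathbb E|z'(y)|\le e^{\beta}p\quad\text{for all }x,y,$$
*and $\mathbb E|z(x)\cap z'(y)|$ is at least $p$ for near pairs and at most $e^{-\sigma}p$ for far pairs.*

This is the locality-sensitive filter model (*8, 9*). We always take $\alpha,\beta\ge0$. When the scheme is scaled so that $p=1$, a stored point occupies at most $e^\alpha$ buckets on average. A query probes at most $e^\beta$ buckets and meets at most $ne^{-\sigma}$ far points. An LSH family with collision probabilities $p_1>p_2$ has $\alpha=\beta=\log(1/p_1)$ and $\sigma=\log(p_1/p_2)$. Its usual exponent is $\rho=\alpha/(\alpha+\sigma)$. The model does not charge for computing tags, so our lower bounds apply to hash functions of any complexity.

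A triple $(\alpha,\beta,\sigma)$ of nonnegative numbers is *attainable* if there is a sequence of schemes with profiles
$$t\cdot(\alpha+o(1),\ \beta+o(1),\ \sigma-o(1)),\qquad t\to\infty,\quad d/t\to\infty .$$
With $t=\log n$, the triple $(\rho_u,\rho_q,1-\rho_q)$ corresponds to space $n^{1+\rho_u}$ and query time $n^{\rho_q}$.

**Definition 2.** *A template is a finite list of branches. Branch $u$ has a size $s_u$ and two target histograms, $P_u$ on $\mathcal A$ and $Q_u$ on $\mathcal B$, with $s_uP_u$ and $s_uQ_u$ integral. A fly circuit has $m$ independent cells. Each cell draws a template from a fixed distribution and samples $s_u$ uniformly random coordinates for each branch. If branch $u$ sees the letter $a$ in $x$ exactly $n_{u,a}(x)$ times, the cell's activity is*
$$\sum_{u,a}\min\{n_{u,a}(x),\,s_uP_u(a)\}-\sum_us_u .$$
*The tag of $x$ consists of the $k$ most active cells, with ties broken by index. Queries use the same wiring, with targets $Q_u$ and $k'$ winners.*

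Each count $n_{u,a}$ is a unit-weight sum over sampled coordinates of the one-hot encoding of $x$. The main departures from (*1*) are that these sums saturate and that queries have their own saturation levels and number of winners. A cell *matches* an input when every branch sees exactly its target. Its activity is then zero, the largest possible value.

**Deriving the optimal tradeoff.** The large-deviation behavior of a template is described by relative entropies $D(\cdot\|\cdot)$. A *design* is a finite list of weights $\lambda_u>0$ with distributions $P_u$ on $\mathcal A$ and $Q_u$ on $\mathcal B$. For a design, put
$$I_{\mathcal A}=\sum_u\lambda_uD(P_u\|\mu),\qquad I_{\mathcal B}=\sum_u\lambda_uD(Q_u\|\nu),$$
$$I(\pi)=\sum_u\lambda_u\min_{\gamma\in\Pi(P_u,Q_u)}D(\gamma\|\pi).$$
Call $(\alpha,\beta,\sigma)$ *feasible* on $(N,F)$ if, for every $\pi\in N$ and $\eta>0$, some design satisfies
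$$I(\pi)-I_{\mathcal A}\le\alpha+\eta,\qquad I(\pi)-I_{\mathcal B}\le\beta+\eta,\qquad \min_{\pi'\in F}I(\pi')-I(\pi)\ge\sigma-\eta. \tag{1}$$
Neither the dimension nor any hash function appears in this condition.

**Theorem 1.** *Let $(N,F)$ be any similarity problem.*

*(a) If a triple is attainable on $(N^\epsilon,F^\epsilon)$ for some $\epsilon>0$, then it is feasible on $(N,F)$.*

*(b) Suppose $(\alpha,\beta,\sigma)$ is feasible on $(N,F)$, and let $\eta>0$. For all large $t$, some fly circuit that samples with replacement has profile $t(\alpha+\eta,\beta+\eta,\sigma-\eta)$ on $(N,F)$ in every dimension. It has $O(1)$ templates and branches, $O(t)$ samples per cell and $e^{O(t)}$ cells, with constants independent of $t$ and $d$.*

For problems defined by thresholds, the margin $\epsilon$ can almost always be removed.

**Corollary 1.** *Let $\mathrm{dist}$ be a continuous function on $\Pi$. For $r_1<r_2$ in the interior of its range, take $N=\{\mathrm{dist}\le r_1\}$ and $F=\{\mathrm{dist}\ge r_2\}$. For almost every $(r_1,r_2)$, the least $\rho$ for which $(\rho,\rho,1-\rho)$ is attainable equals the least $\rho$ for which it is feasible, and fly circuits attain it.*

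The main step replaces one arbitrary cell by a design. We write $\pi^d$ for the product measure.

**Lemma 1.** *Let $R=A\times B\subset\mathcal A^d\times\mathcal B^d$, and let $\pi\in\Pi$ satisfy $\pi^d(R)>0$. There is a design with*
$$I(\pi)-I_{\mathcal A}\le\log\frac{\mu^d(A)}{\pi^d(R)},\qquad I(\pi)-I_{\mathcal B}\le\log\frac{\nu^d(B)}{\pi^d(R)},$$
*and, simultaneously for all $\pi'\in\Pi$,*
$$I(\pi')-I(\pi)\ge\log\frac{\pi^d(R)}{\pi'^d(R)}.$$

The design is found by taking a random near pair in the cell and turning $x$ into $y$ one coordinate at a time. Each step, together with the rest of the current string, supplies a branch. The coupling used at any step can be replaced by another with the same marginals, and the walk still connects $A$ to $B$. Thus every way of producing far collisions in the design also produces far collisions in the original cell.

**Logarithmic dimension.** The lower bound of (*3*) excludes collision probabilities that are exponentially small in $d$, and so does Theorem 1. This regime arises when $d=\Theta(\log n)$, as in lattice sieving and decoding (*8, 10*). The architecture is optimal there too.

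**Theorem 2.** *For every $\epsilon>0$ there are $g$ and $d_0$, depending only on $\epsilon$ and the alphabet sizes, with the following property. Suppose a scheme in dimension $d\ge d_0$ has profile $(\alpha,\beta,\sigma)$ on $(N,F^\epsilon)$. Then a fly circuit in the same dimension has profile*
$$(\alpha+\epsilon d,\ \beta+\epsilon d,\ \sigma-\epsilon d)$$
*on $(N,F)$. Each of its cells divides the $d$ coordinates at random among at most $g$ branches.*

**Binary inputs and the number of inputs per cell.** Now let points and queries be subsets of $[d]$ of size $wd$, where $0<w<1/2$ is fixed and rational. Fix $0<b_2<b_1<1$. A pair is near if $|x\cap y|\ge b_1wd$ and far if $|x\cap y|\le b_2wd$. On these inputs, Hamming, Jaccard and cosine thresholds are all of this form. Put
$$\ell(b)=\log\frac{1-2w+wb}{(1-w)b},\qquad \rho^*=\frac{\ell(b_1)}{\ell(b_2)}.$$

The *plain circuit* is the binary-tag algorithm of (*1*). Each cell adds $s$ distinct random coordinates, the top $k$ of $m$ cells win, and queries are treated exactly like stored points. For $\theta\in(w,1)$, the circuit has *level* $\theta$ if $k=\lceil qm\rceil$, where $q$ is the probability that a cell's sum is at least $\theta s$. As $s\to\infty$ with $d/s\to\infty$ and $m$ large, this gives $\log(m/k)\sim sD(\theta\|w)$, where numbers stand for Bernoulli distributions.

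**Theorem 3.** *(a) Every attainable triple satisfies*
$$\sigma\le\Big(\frac1{\rho^*}-1\Big)\frac{\alpha+\beta}{2}.$$
*In particular, LSH families with $\log(1/p_2)=o(d)$ have exponent at least $\rho^*-o(1)$.*

*(b) Let $s\to\infty$ with $d/s\to\infty$ and $m\ge e^{Cs}$, for a sufficiently large constant $C$. The exponent of the plain circuit at level $\theta\in(w,1)$ tends to a limit $\rho(\theta)$. This limit equals $\rho^*$ if $\theta=1-w$, and is strictly larger otherwise.*

Since $D(1-w\|w)=(1-2w)\log\frac{1-w}{w}$, part (b) gives the formula for $s$ stated earlier. The best number of inputs depends on the sparsity of the input and of the tag, but not on the thresholds. One circuit is therefore optimal at every threshold pair for which it has enough cells. Table 1 gives a numerical example.

**Discussion.** The three stages identified in (*1*) give a normal form for data-independent hashing of permutation-invariant similarities on finite alphabets. Normalization lets winner-take-all act as a fixed threshold. Random sampling and counting then reproduce the exponents of any other cell, and expansion supplies enough cells for rare matches to occur.

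The closest earlier results are those of Dubiner (*5*) and of Ahle and Knudsen (*7*). Dubiner gave an information-theoretic characterization of bucketing when far pairs are independent. Ahle and Knudsen introduced supermajority filters for sets, whose exponents are those of a one-branch binary design. They identified the level $1-w$ and the value $\rho^*$, and proved lower bounds for random instances. Constructions based on types are therefore known, and our contribution is the converse for arbitrary near and far types. The lower bounds of (*6*), and of (*11*) in logarithmic dimension, also concern random instances.

Earlier analyses of the fly's circuit address tag overlap (*12*), function approximation (*13*), classification (*14*), and the number of inputs per cell that maximizes the dimension of the representation (*15*). They do not compare the circuit with all possible hash functions.

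The proofs borrow several ideas. Conditioning on the past of one string and the future of the other is a device of Csiszár and Körner (*16*). Building a coupling one coordinate at a time follows Marton (*17*). The passage to a stable subfamily in Theorem 2 is in the spirit of density-increment arguments such as (*18*). The inequality behind Theorem 3 compares an entropic transport cost with its derivative, as is done for diffusions in (*19*). Its extremal distribution is the one familiar from the biased two-point logarithmic Sobolev inequality (*20*).

The results have limits. Theorems 1 and 2 do not assert that plain sums suffice in general, or that points and queries can always share their targets. Data-dependent hashing can do better (*21*) and lies outside the model. All statements concern asymptotic exponents, so they do not determine the best parameters for a circuit with only 50 inputs.

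## Tables

**Table 1: Exponents for $w=0.2$, $b_1=0.6$, $b_2=0.25$.** Smaller is better.

| Method or bound | Type | Exponent |
|---|---|---|
| MinHash (*22*) | upper | 0.435 |
| Dense Gaussian filters on centered inputs (*8, 9*) | upper | 0.378 |
| Chosen Path (*4*) | upper | 0.368 |
| Supermajorities (*7*); plain circuit, Theorem 3(b) | upper | 0.344 |
| **Theorem 3(a)** | **lower** | **0.344** |
| Independent far pairs (*7*) | lower | 0.292 |
| Log-convexity argument of (*3*) | lower | 0.250 |

## References and Notes

1. S. Dasgupta, C. F. Stevens, S. Navlakha, *Science* **358**, 793 (2017).
2. P. Indyk, R. Motwani, *Proc. STOC* (1998).
3. R. O'Donnell, Y. Wu, Y. Zhou, *ACM Trans. Comput. Theory* **6**, 5 (2014); arXiv:0912.0250.
4. T. Christiani, R. Pagh, *Proc. STOC* (2017); arXiv:1612.07710.
5. M. Dubiner, *IEEE Trans. Inf. Theory* **56**, 4166 (2010).
6. A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten, *Proc. SODA* (2017).
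7. T. D. Ahle, J. B. T. Knudsen, *Proc. FOCS* (2020); arXiv:1904.04045.
8. A. Becker, L. Ducas, N. Gama, T. Laarhoven, *Proc. SODA* (2016).
9. T. Christiani, *Proc. SODA* (2017); arXiv:1605.02687.
10. A. May, I. Ozerov, *Proc. EUROCRYPT* (2015).
11. E. Kirshanova, T. Laarhoven, *Proc. CRYPTO* (2021).
12. C. H. Papadimitriou, S. S. Vempala, *Proc. ITCS* (2019).
13. S. Dasgupta, C. Tosh, arXiv:2006.03741 (2020).
14. K. Sinha, P. Ram, arXiv:2008.08685 (2020).
15. A. Litwin-Kumar, K. D. Harris, R. Axel, H. Sompolinsky, L. F. Abbott, *Neuron* **93**, 1153 (2017).
16. I. Csiszár, J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems* (Cambridge Univ. Press, ed. 2, 2011).
17. K. Marton, *IEEE Trans. Inf. Theory* **32**, 445 (1986).
18. P. Frankl, V. Rödl, *Trans. Amer. Math. Soc.* **300**, 259 (1987).
19. G. Conforti, L. Tamanini, arXiv:1912.10555 (2019).
20. P. Diaconis, L. Saloff-Coste, *Ann. Appl. Probab.* **6**, 695 (1996).
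21. A. Andoni, I. Razenshteyn, *Proc. STOC* (2015).
22. A. Broder, *Proc. Compression and Complexity of Sequences* (1997).

## Supplement

We use the standard estimates on types (*16*, Chapter 2). Strings of length $s$ over $K$ letters have at most $(s+1)^K$ types. The class of type $P$ has size at most $e^{sH(P)}$, and its probability under $Q^s$ is at most $e^{-sD(P\|Q)}$. Both bounds are tight within a factor $(s+1)^K$. The *table* of a pair of strings is its matrix of letter-pair counts.

### S1. Changing one coordinate at a time

Let $(X,Y)$ be any random pair in $\mathcal A^d\times\mathcal B^d$. Define the *hybrids* $Z_i=(Y_{\le i},X_{>i})$ and the contexts $U_i=(Y_{<i},X_{>i})$.

The *hybrid design* has one index $u=(i,v)$ for each $i$ and each possible value $v$ of $U_i$, with weight $\lambda_u=\Pr[U_i=v]$. Let $\gamma_u$ be the law of $(X_i,Y_i)$ given $U_i=v$, and let $P_u,Q_u$ be its marginals. The weights sum to $d$. Write $H_\gamma=\sum_u\lambda_uH(\gamma_u)$, and define $H_P,H_Q,H_{\gamma'}$ in the same way.

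**Lemma 2.** *(a) The expected table of $(X,Y)$ is $\sum_u\lambda_u\gamma_u$, and*
$$H_\gamma-H_P\ge H(Y\mid X),\qquad H_\gamma-H_Q\ge H(X\mid Y).$$

*(b) For any couplings $\gamma'_u\in\Pi(P_u,Q_u)$, there is a pair $(X',Y')$ whose hybrid $Z'_i$ has the law of $Z_i$ for every $i$. Its expected table is $\sum_u\lambda_u\gamma'_u$, and $H(X'\mid Y')=H_{\gamma'}-H_Q$.*

*Proof.* (a) The formula for the table is immediate. By the chain rule, and because conditioning reduces entropy,
$$H(Y\mid X)=\sum_iH(Y_i\mid X,Y_{<i})\le\sum_iH(Y_i\mid X_i,U_i)=H_\gamma-H_P,$$
$$H(X\mid Y)=\sum_iH(X_i\mid Y,X_{>i})\le\sum_iH(X_i\mid Y_i,U_i)=H_\gamma-H_Q.$$

(b) Draw $Y'$ with the law of $Y$. For $i=d,\dots,1$, let $v=(Y'_{<i},X'_{>i})$, and use fresh randomness to draw $X'_i$ from $\gamma'_{(i,v)}(\cdot\mid Y'_i)$.

Suppose $Z'_i$ has the law of $Z_i$. Then $U'_i$ has the law of $U_i$, and given $U'_i=v$ the letter $Y'_i$ has law $Q_{(i,v)}$. Hence $(X'_i,Y'_i)$ has conditional law $\gamma'_{(i,v)}$, and $X'_i$ has conditional law $P_{(i,v)}$. So $Z'_{i-1}$ has the law of $Z_{i-1}$. This proves the claims about hybrids and tables by induction. By construction, $H(X'_i\mid Y',X'_{>i})=H(X'_i\mid Y'_i,U'_i)$, and summing over $i$ gives the entropy formula. ∎

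*Proof of Lemma 1.* Let $(X,Y)$ have law $\Gamma=\pi^d(\cdot\mid R)$, with marginals $\Gamma_X,\Gamma_Y$. Take its hybrid design, and put $J=\sum_u\lambda_uD(\gamma_u\|\pi)\ge I(\pi)$. By Lemma 2(a),
$$\begin{aligned}
J-I_{\mathcal B}&=-(H_\gamma-H_Q)-\mathbb E\log\frac{\pi^d(X,Y)}{\nu^d(Y)}\\
&\le D(\Gamma\|\pi^d)-D(\Gamma_Y\|\nu^d)\\
&=\log\frac1{\pi^d(R)}-D(\Gamma_Y\|\nu^d).
\end{aligned}\tag{2}$$
Since $\Gamma_Y$ is supported on $B$, we have $D(\Gamma_Y\|\nu^d)\ge\log(1/\nu^d(B))$. This gives the second inequality of the lemma. The first follows in the same way.

For the third, we may assume $I(\pi')<\infty$. Let $\gamma'_u$ attain the minima defining $I(\pi')$, and let $\Gamma'$ be the law supplied by Lemma 2(b). It has the same marginals as $\Gamma$. Because $R$ is a product set, $\Gamma'$ is supported on $R$. The calculation in (2) now holds with equality in its second line, so
$$I(\pi')-I_{\mathcal B}=D(\Gamma'\|\pi'^d)-D(\Gamma_Y\|\nu^d)\ge\log\frac1{\pi'^d(R)}-D(\Gamma_Y\|\nu^d).$$
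Subtract (2) and use $I(\pi)\le J$. ∎

### S2. Winner-take-all acts as a threshold

In a fly circuit, the probability that a cell matches $x$ is the same for all $x\in\mathcal X_d$. Call it $q$, and define $q'$ likewise for queries.

**Lemma 3.** *Let $0<p\le1$ and $\alpha,\beta\ge0$, with $q\le e^\alpha p$ and $q'\le e^\beta p$. Suppose a cell matches both members of a pair with probability at least $p$ for near pairs and at most $e^{-\sigma}p$ for far pairs. If*
$$m\ge64e^{2|\sigma|}/p^2,\qquad k=\lceil qm\rceil,\qquad k'=\lceil q'm\rceil,$$
*then the circuit has profile $(\alpha+2,\beta+2,\sigma-2)$.*

*Proof.* Matching cells outrank all others, so the tag and the set of matching cells are nested. Their symmetric difference has expected size $\mathbb E|\mathrm{Bin}(m,q)-k|\le2\sqrt m$. The same holds for queries.

The expected tag overlap therefore differs from the expected number of common matches by at most $4\sqrt m\le mpe^{-|\sigma|}/2$. It is at least $mp/2$ for near pairs and at most $\frac32mpe^{-\sigma}$ for far pairs. Finally, $k\le2e^\alpha mp$ and $k'\le2e^\beta mp$. ∎

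The proof also applies to the plain circuit, with "matches" meaning that the sum is at least $\theta s$.

### S3. Proof of Theorem 1 and Corollary 1

**Part (a).** Assume $\epsilon\le1$. Take one scheme from the attaining sequence, with profile $(\alpha',\beta',\sigma')$ on $(N^\epsilon,F^\epsilon)$. We first pass from fixed histograms to product measures.

Put $d'=\lfloor(1-\epsilon/8)d\rfloor$. Call a string in $\mathcal A^{d'}$ *extendable* if it is a prefix of a member of $\mathcal X_d$, and fix one such extension. Do the same for $\mathcal B^{d'}$.

Let $(X,Y)\sim\pi^{d'}$ for any $\pi\in\Pi$. The expected count of a letter $a$ in $X$ is at most $(1-\epsilon/8)d\mu(a)$, and similarly for $Y$. By Hoeffding's inequality, there is $c=c(\epsilon,\mu,\nu)>0$ such that, for large $d$, the following holds with probability at least $1-e^{-cd}$: both strings are extendable and their joint type is within $\epsilon/2$ of $\pi$. On this event, the extensions have joint type within $\epsilon/2+2(d-d')/d\le\epsilon$ of $\pi$.

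Replace each side of each cell by the set of extendable strings whose extensions belong to it. Let $m_R$ be the expected number of cells that become the rectangle $R=A\times B$. Since $d/t\to\infty$, we eventually have $\beta'+\sigma'\le cd$. For $\pi\in N$ and $\pi'\in F$, it follows that
$$\sum_Rm_R\,\mu^{d'}(A)\le e^{\alpha'}p,\qquad \sum_Rm_R\,\nu^{d'}(B)\le e^{\beta'}p,\qquad \sum_Rm_R\,\pi^{d'}(R)\ge p/2,$$
$$\sum_Rm_R\,\pi'^{d'}(R)\le e^{-\sigma'}p+e^{-cd}e^{\beta'}p\le2e^{-\sigma'}p.$$
The last line uses the bound $e^{\beta'}p$ on the expected overlap of an arbitrary pair.

Fix $\pi\in N$. Let $\omega_R$ be the probability weights proportional to $m_R\pi^{d'}(R)$. For each $R$ with $\omega_R>0$, multiply the weights of the design from Lemma 1 by $\omega_R$. Join these finitely many designs into one. By Jensen's inequality,
$$I(\pi)-I_{\mathcal A}\le\sum_R\omega_R\log\frac{\mu^{d'}(A)}{\pi^{d'}(R)}\le\log\frac{\sum_Rm_R\mu^{d'}(A)}{\sum_Rm_R\pi^{d'}(R)}\le\alpha'+\log2.$$
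In the same way, $I(\pi)-I_{\mathcal B}\le\beta'+\log2$, and $I(\pi)-I(\pi')\le-\sigma'+\log4$ for every $\pi'\in F$. Dividing all weights by $t$ gives (1) once $t$ is large.

**Part (b).** Fix $\eta>0$ and $\pi\in N$. Take a design satisfying (1), and let $\gamma_u$ be its minimizing couplings at $\pi$. Put $I_F=\min_{\pi'\in F}I(\pi')$ and $C=I(\pi)+\eta/2$.

Perturb the matrices $\lambda_u\gamma_u$ to rational matrices with the same supports, and update $\lambda_u,P_u,Q_u$ accordingly. The quantities $I_{\mathcal A}$, $I_{\mathcal B}$ and $\sum_u\lambda_uD(\gamma_u\|\tilde\pi)$ are continuous in these matrices and in $\tilde\pi$ near $\pi$. The quantity $I_F$ is lower semicontinuous, by joint lower semicontinuity of $D$ and compactness. For a small perturbation we therefore have
$$C-I_{\mathcal A}\le\alpha+2\eta,\qquad C-I_{\mathcal B}\le\beta+2\eta,\qquad I_F-C\ge\sigma-2\eta,$$
and $\sum_u\lambda_uD(\gamma_u\|\tilde\pi)\le C$ for all $\tilde\pi$ in a neighborhood $V$ of $\pi$. Cover $N$ by finitely many such neighborhoods $V_j$, with constants $C_j$.

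Let $t$ be a multiple of all denominators. Turn design $j$ into a template with sizes $s_u=t\lambda_u$ and targets $P_u,Q_u$. On a pair of joint type $\tilde\pi$, the sampled letter pairs are independent with law $\tilde\pi$. By the estimates on types, a cell with this template matches:

- a stored point with probability at most $e^{-tI_{\mathcal A}}$, and a query with probability at most $e^{-tI_{\mathcal B}}$;
- both members of a pair with type in $V_j$ with probability at least $t^{-O(1)}e^{-tC_j}$;
- both members of a far pair with probability at most $t^{O(1)}e^{-tI_F}$.

Let each cell choose template $j$ with probability $e^{tC_j}/Z$, where $Z=\sum_je^{tC_j}$. Lemma 3 applies with $p=t^{-O(1)}/Z$ and $m=e^{O(t)}$. It gives the profile $t(\alpha+2\eta,\beta+2\eta,\sigma-2\eta)$ up to errors $O(\log t)$. Rounding a general $t$ to a suitable multiple costs a further $O(1)$. Replacing $\eta$ by $\eta/3$ completes the proof. ∎

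**Corollary 1.** Write $\rho_{\rm att}$ and $\rho_{\rm feas}$ for the two least values in $[0,1]$. They exist because both conditions are closed and hold at $\rho=1$. By Theorem 1 and uniform continuity of $\mathrm{dist}$, for all small $\epsilon>0$,
$$\rho_{\rm att}(r_1,r_2)\le\rho_{\rm feas}(r_1,r_2)\le\rho_{\rm att}(r_1+\epsilon,r_2-\epsilon).$$
Both functions are monotone in each argument, hence measurable. On each line $r_1+r_2=\text{const}$, the function $\rho_{\rm att}$ is monotone and has only countably many jumps. The two values agree at every other point of the line. ∎

### S4. Proof of Theorem 2

For a rectangle $R=A\times B\subset\mathcal X_d\times\mathcal Y_d$, let $\#_R(\pi)$ be its number of pairs of joint type $\pi$.

**Lemma 4.** *For every $\eta>0$ there are $g,d_0$, depending only on $\eta$ and the alphabet sizes, with the following property. Let $d\ge d_0$ and $\#_R(\pi)>0$. There is a template with at most $g$ branches and total size $d$ whose matching rectangle $R^\circ=A^\circ\times B^\circ$, for a fixed partition of $[d]$ among the branches, lies in $\mathcal X_d\times\mathcal Y_d$ and satisfies*
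$$\frac{|A^\circ|}{\#_{R^\circ}(\pi)}\le e^{\eta d}\frac{|A|}{\#_R(\pi)},\qquad \frac{|B^\circ|}{\#_{R^\circ}(\pi)}\le e^{\eta d}\frac{|B|}{\#_R(\pi)},$$
*and, for every joint type $\pi'$,*
$$\frac{\#_{R^\circ}(\pi')}{\#_{R^\circ}(\pi)}\le e^{\eta d}\sum_{\|\pi''-\pi'\|_1\le\eta}\frac{\#_R(\pi'')}{\#_R(\pi)}.$$

Lemma 2 controls only the *expected* table of the new pair, whereas we now need many pairs whose tables are close to a prescribed value. We obtain them by passing to a subfamily in which choices made on different blocks of coordinates can be combined freely.

*Proof.* Fix a large integer $L$. In this proof, $o(1)$ denotes a quantity that vanishes as $d\to\infty$ and then $L\to\infty$, uniformly in $R$, $\pi$ and all couplings. Also $o(d)$ means $d\cdot o(1)$.

**Step 1: equalize degrees.** Consider the bipartite graph of pairs of type $\pi$ in $R$. The degrees of the vertices $y$ fall into $O(d)$ dyadic ranges. Choose a range $[\Lambda,2\Lambda)$ whose vertices carry a set $E$ of at least $\#_R(\pi)/O(d)$ edges. At most $|E|/\Lambda$ strings $y$ occur in $E$, and each occurs in fewer than $2\Lambda$ pairs.

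**Step 2: find a stable subfamily.** Split $[d]$ into $L$ consecutive blocks of length at most $2d/L$. Let $\zeta_l(x,y)$ be the hybrid that uses $y$ on the first $l$ blocks and $x$ on the rest.

Suppose a hybrid $z$ of level $l-1$ and a hybrid $z'$ of level $l$ agree outside block $l$. Take their table on block $l$, divide it by $d$, and round each entry down to a multiple of $L^{-2}$. If the result is $\tau$, call $z$ a *$\tau$-predecessor* of $z'$.

A *move* is a triple $(l,\tau,h)$, where $\tau$ is such a rounded table and $h$ is a multiple of $L^{-2}$ in $[0,2L^{-1}\log|\mathcal A|]$. The number of moves is at most some $M$ that depends only on $L$ and the alphabets. A move acts on subsets $S\subset E$ by
$$\Phi(S)=\{(x,y)\in S:\ \zeta_l(x,y)\text{ has at least }e^{hd}\ \tau\text{-predecessors in }\zeta_{l-1}(S)\}.$$
Note that $\Phi(S)\subset S$ and that $\Phi$ is monotone under inclusion.

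We claim that there are a set $S\subset E$ with $|S|\ge e^{-d/L}|E|$ and a division of the moves into *live* and *dead* such that:

(i) every dead move has $|\Phi(S)|\le e^{-d/L^{M+1}}|S|$;

(ii) applying any $L$ live moves to $S$ in succession leaves at least $e^{-d/L}|E|$ pairs.

Put $\Delta_j=d/L^{j+1}$. Let $j$ be the largest integer for which there exist $S\subset E$, a number $\xi\in[0,\Delta_0-\Delta_j]$, and $j$ distinct moves with
$$|S|\ge e^{-\xi}|E|,\qquad |\Phi(S)|<e^{-\xi-\Delta_j}|E|\quad\text{for each of these moves}.$$
The value $j=0$ qualifies, and $j\le M$. Declare these $j$ moves dead and the others live. Then (i) holds.

For (ii), we show that at least $e^{-\xi-i\Delta_{j+1}}|E|$ pairs remain after $i\le L$ live moves. Otherwise take the first failing $i$, let $S'$ be the set just before that move, and put $\xi'=\xi+(i-1)\Delta_{j+1}$. Then $|S'|\ge e^{-\xi'}|E|$ and $\xi'+\Delta_{j+1}\le\xi+\Delta_j\le\Delta_0$. The failing move leaves fewer than $e^{-\xi'-\Delta_{j+1}}|E|$ pairs of $S'$. By monotonicity, so does each dead move. Thus $j+1$ qualifies, a contradiction. Since $\xi+L\Delta_{j+1}\le d/L$, property (ii) follows.

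**Step 3: form the design.** Let $(X,Y)$ be uniform on $S$, and take its hybrid design. Then $\sum_u\lambda_u\gamma_u=d\pi$. Since $H(X,Y)=\log|S|$, Lemma 2(a) gives
$$H_\gamma-H_P\ge\log\frac{\#_R(\pi)}{|A|}-o(d),\qquad H_\gamma-H_Q\ge\log\frac{\#_R(\pi)}{|B|}-o(d). \tag{3}$$
Because $Y$ takes at most $|E|/\Lambda$ values, it also gives
$$H_\gamma-H_Q\ge\log\Lambda-o(d). \tag{4}$$

**Step 4: count pairs of other types.** Let $\gamma'_u\in\Pi(P_u,Q_u)$ be arbitrary, with $\sum_u\lambda_u\gamma'_u=d\bar\pi$. We claim that the number of pairs in $R$ with joint type within $o(1)$ of $\bar\pi$ is at least
$$\#_R(\pi)\exp\big(H_{\gamma'}-H_\gamma-o(d)\big). \tag{5}$$

Take $(X',Y')$ from Lemma 2(b), and put $W_l=\zeta_l(X',Y')$. Each $W_l$ has the law of $\zeta_l(X,Y)$, so it lies in $\zeta_l(S)$. Let $\tau_l$ be the rounded table of $(W_{l-1},W_l)$ on block $l$. Let $n_l\ge1$ count the $\tau_l$-predecessors of $W_l$ in $\zeta_{l-1}(S)$. Let $h_l$ be $d^{-1}\log n_l$, rounded down to a multiple of $L^{-2}$.

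If the random move $(l,\tau_l,h_l)$ equals a given move $(l,\tau,h)$, then $W_l$ has at least $e^{hd}$ $\tau$-predecessors in $\zeta_{l-1}(S)$. The latter event has probability $|\Phi(S)|/|S|$. By (i), the random move is dead with probability at most $Me^{-d/L^{M+1}}$.

We have $\sum_l\mathbb E\tau_l=\bar\pi+O(1/L)$. Moreover,
$$H_{\gamma'}-H_Q=H(W_0\mid W_L)\le\sum_lH(W_{l-1}\mid W_l)\le\sum_l(\log M+\mathbb E\log n_l)\le d\sum_l\mathbb Eh_l+o(d).$$

Now draw the $L$ moves *independently*, each from its own marginal law. Every entry of $(\tau_l,h_l)$ is $O(1/L)$, so every entry of their sum has variance $O(1/L)$. By Chebyshev's inequality and a union bound, some outcome has all moves live and all sums within $L^{-1/3}$ of their means. Fix this outcome. It satisfies
$$\sum_l\tau_l=\bar\pi+o(1),\qquad d\sum_lh_l\ge H_{\gamma'}-H_Q-o(d).$$

Apply these moves in the order $l=1,\dots,L$, obtaining $S=S_0\supset\dots\supset S_L$. By (ii) and Step 1, the set $\zeta_L(S_L)\subset B$ contains at least $\#_R(\pi)e^{-o(d)}/\Lambda$ strings $y$.

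Every element of $\zeta_l(S_l)$ has at least $e^{h_ld}$ $\tau_l$-predecessors in $\zeta_{l-1}(S_{l-1})$. So from each such $y$ there are at least $\exp(d\sum_lh_l)$ backward paths, each ending at some $x\in\zeta_0(S)\subset A$. A path consists of the hybrids of its endpoints, so different paths give different pairs $(x,y)$. Each pair has joint type $\sum_l\tau_l+O(1/L)$. The number of pairs obtained is at least
$$\#_R(\pi)\exp\big(H_{\gamma'}-H_Q-\log\Lambda-o(d)\big),$$
and (4) gives (5).

**Step 5: round to a template.** Partition the distributions on $\mathcal A\times\mathcal B$ into $g=g(L)$ classes of $\ell_1$ diameter at most $1/L$. Add together the matrices $\lambda_u\gamma_u$ whose $\gamma_u$ lie in the same class. Round the resulting matrices to nonnegative integer matrices $G_1,\dots,G_g$, changing each entry by less than 1 and preserving their sum $d\pi$. This can be done entry by entry because $d\pi$ is integral.

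Branch $v$ has size equal to the total of $G_v$, and its target counts are the row and column sums of $G_v$. Classes of weight below $\sqrt d$ have total weight $o(d)$. In every other class, the normalized $G_v$ is within $o(1)$ of each $\gamma_u$ merged into it. The estimates on types and uniform continuity of entropy give
$$|A^\circ|\le e^{H_P+o(d)},\qquad |B^\circ|\le e^{H_Q+o(d)},\qquad \#_{R^\circ}(\pi)\ge e^{H_\gamma-o(d)}.$$
With (3), these prove the first two inequalities of the lemma.

For the last inequality, group the pairs of type $\pi'$ in $R^\circ$ by their tables $G'_1,\dots,G'_g$ on the branches. There are polynomially many groups. Fix one.

If $u$ was merged into a class $v$ of weight at least $\sqrt d$, the normalized $G'_v$ has marginals within $o(1)$ of $P_u$ and $Q_u$. Correcting each marginal by a maximal coupling gives some $\gamma'_u\in\Pi(P_u,Q_u)$ within $o(1)$ of it. For the remaining $u$, take $\gamma'_u=\gamma_u$. Then $d^{-1}\sum_u\lambda_u\gamma'_u=\pi'+o(1)$, and the group has at most $e^{H_{\gamma'}+o(d)}$ members.

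Divide by $\#_{R^\circ}(\pi)\ge e^{H_\gamma-o(d)}$, apply (5), and sum over groups. Taking $L$ and then $d$ large proves the lemma. ∎

*Proof of Theorem 2.* We may assume that near pairs exist in dimension $d$. Let $T(\pi)$ count all pairs of type $\pi$ in $\mathcal X_d\times\mathcal Y_d$. For types that occur, put $f_R(\pi)=\#_R(\pi)/T(\pi)$.

Fix a type $\pi\in N$ that occurs. Averaging the conditions of Definition 1 over inputs shows that the expected sum over cells of
$$e^{-\alpha}\frac{|A|}{|\mathcal X_d|}+e^{-\beta}\frac{|B|}{|\mathcal Y_d|}+e^{\sigma}\sum_{\pi''\in F^\epsilon}f_R(\pi'') \tag{6}$$
is at most $d^{O(1)}p$. The expected sum of $f_R(\pi)$ is at least $p$. Hence some rectangle has $f_R(\pi)>0$ and makes (6) at most $d^{O(1)}f_R(\pi)$.

Apply Lemma 4 to this rectangle with a small $\eta\le\epsilon/8$. By uniform continuity of entropy, we can choose $\eta$ so that $T(\pi'')\le e^{\epsilon d/8}T(\pi')$ whenever both types occur, $\|\pi''-\pi'\|_1\le\eta$ and $d$ is large. Writing $f_\pi=f_{R^\circ}(\pi)$, we obtain
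$$\frac{|A^\circ|}{|\mathcal X_d|}\le e^{\alpha+\epsilon d/2}f_\pi,\qquad \frac{|B^\circ|}{|\mathcal Y_d|}\le e^{\beta+\epsilon d/2}f_\pi,\qquad f_{R^\circ}(\pi')\le e^{-\sigma+\epsilon d/2}f_\pi\quad(\pi'\in F).$$
When the coordinates are assigned to branches uniformly at random, these fractions are exactly the matching probabilities for each fixed input or pair.

There are polynomially many near types. Let a cell choose the template for $\pi$ with probability $p^\circ/f_\pi$, where $p^\circ=(\sum_\pi1/f_\pi)^{-1}$. Every near pair is matched with probability at least $p^\circ$. The three displayed upper bounds hold for the mixture with $d^{O(1)}p^\circ$ in place of $f_\pi$. Lemma 3 completes the proof for large $d$. ∎

### S5. Proof of Theorem 3

Write $\bar w=1-w$. The joint types are
$$\pi_\delta=\begin{pmatrix}A_0&\delta\\ \delta&A_1\end{pmatrix},\qquad A_0=\bar w-\delta,\quad A_1=w-\delta .$$
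Overlap fraction $b$ corresponds to $\delta=w(1-b)$, so the thresholds become $0<\delta_1<\delta_2<w$. In this section we regard $\ell$ as a function of $\delta$:
$$\ell=\log\frac{wA_0}{\bar wA_1}>0,\qquad \kappa:=\frac{\ell}{\ell'}=\frac{\ell A_0A_1}{A_0-A_1}.$$
For distributions $P,Q$ on $\{0,1\}$, define
$$c_{P,Q}(\delta)=\min_{\gamma\in\Pi(P,Q)}D(\gamma\|\pi_\delta)-\tfrac12D(P\|w)-\tfrac12D(Q\|w).$$

**Lemma 5.** *The ratio $c_{P,Q}/\ell$ is nonincreasing on $(0,w)$. If $P=Q=\mathrm{Bernoulli}(\theta)$ with $w<\theta<1$, then $c_{P,Q}$ is positive and increasing. In that case the ratio is constant for $\theta=\bar w$ and strictly decreasing otherwise.*

*Proof.* By continuity we may assume that $P$ and $Q$ have full support. Write $c=c_{P,Q}$. We must show that $c\ge\kappa c'$.

The minimizing coupling is unique and positive. Its first-order condition says that it has the same odds ratio as $\pi_\delta$. Hence, for some $a,b>0$ and a normalizer $Z$,
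$$\gamma=\frac1Z\begin{pmatrix}A_0&\delta b\\ \delta a&A_1ab\end{pmatrix}.$$
The constraint set does not depend on $\delta$, so the envelope theorem gives
$$c'=\frac{\gamma_{00}}{A_0}+\frac{\gamma_{11}}{A_1}-\frac{\gamma_{01}+\gamma_{10}}{\delta}=\frac{(a-1)(b-1)}Z .$$
Define
$$G_0(a)=\delta a\log a+(A_0+\delta a)\log\frac{\bar w}{A_0+\delta a},$$
$$G_1(a)=A_1a\log a+(\delta+A_1a)\log\frac{w}{\delta+A_1a}.$$
Both functions are convex, and both vanish together with their first derivatives at 1. They are therefore nonnegative. Applying the chain rule for relative entropy once by rows and once by columns gives
$$2Zc=\Omega(a,b):=G_0(a)+G_0(b)+aG_1(b)+bG_1(a).$$
It remains to prove
$$\Omega(a,b)\ge2\kappa(a-1)(b-1). \tag{7}$$

*Reduction to $a=b$.* Inequality (7) is clear if $(a-1)(b-1)\le0$. Otherwise put $G=G_0+G_1$. Expanding both sides verifies the identity
$$\frac{\Omega(a,b)}{(a-1)(b-1)}-\frac{\Omega(a,a)}{2(a-1)^2}-\frac{\Omega(b,b)}{2(b-1)^2}=\frac{a-b}{(a-1)(b-1)}\left(\frac{G(a)}{a-1}-\frac{G(b)}{b-1}\right).$$
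The right side is nonnegative because $G$ is convex and $G(1)=0$. So it suffices to prove (7) for $a=b$.

*The case $a=b$.* Put $\Psi(a)=\frac12\Omega(a,a)-\kappa(a-1)^2$. Explicitly,
$$\Psi(a)=a(\delta+A_1a)\log\frac{wa}{\delta+A_1a}+(A_0+\delta a)\log\frac{\bar w}{A_0+\delta a}-\kappa(a-1)^2.$$
Differentiation gives
$$\Psi'(a)=(\delta+2A_1a)\log\frac{wa}{\delta+A_1a}+\delta\log\frac{\bar w}{A_0+\delta a}-2\kappa(a-1),$$
$$\Psi'''(a)=\delta^3\left(\frac1{(A_0+\delta a)^2}-\frac1{a^2(\delta+A_1a)^2}\right).$$
Clearly $\Psi(1)=\Psi'(1)=0$. At $a_*=A_0/A_1>1$ we have
$$\delta+A_1a_*=\bar w,\qquad A_0+\delta a_*=wa_*,\qquad \kappa(a_*-1)=\ell A_0,$$
and the two logarithms equal $\ell$ and $-\ell$. Substituting, and using $\bar w-w=A_0-A_1$, gives $\Psi(a_*)=\Psi'(a_*)=0$.

The sign of $\Psi'''(a)$ is that of $A_1a^2-A_0$, which has one positive zero. By Rolle's theorem, $\Psi$ has at most four positive zeros counted with multiplicity. Its zeros are therefore exactly the two double zeros $1$ and $a_*$, and it never changes sign.

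Rolle's theorem also gives two zeros of $\Psi''$ in $(1,a_*)$. Since $\Psi''$ strictly decreases and then strictly increases, $\Psi''(1)>0$. Thus $\Psi\ge0$, with equality only at $1$ and $a_*$. This proves (7).

If $P=Q=\mathrm{Bernoulli}(\theta)$, then $\gamma_{01}=\gamma_{10}$, so $a=b$. The value $a=1$ occurs exactly when $\theta=w$. The value $a=a_*$ gives $\gamma_{00}=A_1$ and $\gamma_{11}=A_0$, and occurs exactly when $\theta=\bar w$. The remaining claims follow from $c'=(a-1)^2/Z$ and $c-\kappa c'=\Psi(a)/Z$. ∎

**Part (a).** For small $\epsilon>0$, apply Theorem 1(a) with $N=\{\delta\le\delta_1-\epsilon\}$ and $F=\{\delta\ge\delta_2+\epsilon\}$. Their $\epsilon$-neighborhoods lie in the original near and far sets. Take a design satisfying (1) at $\pi_{\delta_1-\epsilon}$, and put $c=\sum_u\lambda_uc_{P_u,Q_u}$. Then
$$c(\delta_1-\epsilon)\le\frac{\alpha+\beta}2+\eta,\qquad c(\delta_2+\epsilon)-c(\delta_1-\epsilon)\ge\sigma-\eta .$$
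By Lemma 5,
$$\sigma-\eta\le\left(\frac{\ell(\delta_2+\epsilon)}{\ell(\delta_1-\epsilon)}-1\right)\left(\frac{\alpha+\beta}2+\eta\right).$$
Let $\eta$ and $\epsilon$ tend to zero.

For LSH families, concatenate independent hash functions until $t=\log(1/p_2)$ tends to infinity while remaining $o(d)$. This preserves the exponent. Any limit point $\rho\le1$ of the exponents makes $(\rho,\rho,1-\rho)$ attainable, so $\rho\ge\rho^*$.

**Part (b).** Say that a cell matches when its sum is at least $\theta s$. We first check that the probability of matching both members of a pair is nondecreasing in their overlap.

Replace two coordinates with letter pairs $(1,0),(0,1)$ by $(1,1),(0,0)$. If both or neither are sampled, the sums do not change. Otherwise each is equally likely to be the sampled one. Given the other samples, the probability then changes by $\frac12(\phi(1)-\phi(0))(\psi(1)-\psi(0))\ge0$, where $\phi,\psi$ are the two matching indicators as functions of the remaining bit. So it suffices to consider types tending to $\pi_{\delta_1}$ and $\pi_{\delta_2}$.

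These types have full support, and $s=o(d)$. Each sequence of sampled letter pairs therefore has probability within a factor $e^{o(s)}$ of its probability under independent sampling. A single input is matched with probability $e^{-sD(\theta\|w)+o(s)}$. Both inputs are matched with probability
$$\exp\Big(-s\min_{\theta_1,\theta_2\ge\theta}\ \min_{\gamma\in\Pi(\theta_1,\theta_2)}D(\gamma\|\pi_{\delta_i})+o(s)\Big).$$
The inner minimum is nonnegative, convex and symmetric in $(\theta_1,\theta_2)$, and it vanishes at $(w,w)$. The outer minimum is therefore attained at $(\theta,\theta)$.

Write $c=c_{\theta,\theta}$. For $m\ge e^{Cs}$ with $C$ large, the error $4\sqrt m$ in the proof of Lemma 3 is negligible against the expected number of common matches at either threshold. The best profile of the plain circuit is thus
$$\big(sc(\delta_1),\ sc(\delta_1),\ s(c(\delta_2)-c(\delta_1))\big)+o(s),$$
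and its exponent tends to $\rho(\theta)=c(\delta_1)/c(\delta_2)$. By Lemma 5, this is at least $\ell(\delta_1)/\ell(\delta_2)=\rho^*$, with equality exactly when $\theta=1-w$. ∎
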